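# The troublesome convex hull: the price of stability in noisy inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gottschling, Antun, Adcock and Hansen showed that a reconstruction method is unstable if it recovers two images whose difference lies near the kernel of the sampling operator. We ask the converse question: how much accuracy must be given up to make an arbitrary method stable? We answer it under Gaussian noise, for every operator, every class of images and every continuous loss. The worst-case price, over noise levels and numbers of slices in a scan, is governed by a noiseless quantity that measures how *averages* of images meet the kernel. Our upper and lower bounds agree up to a dimension-free rescaling of the stability constant. For squared error, as the stability requirement is relaxed, the price tends to exactly the squared optimal recovery error of the convex hull of the class. It is therefore positive whenever no affine method recovers the class. We also characterize the problems for which every method can be matched, up to a constant factor, by a globally Lipschitz one. For sparse images the criterion is, up to constants, the robust null space property. Conditions on pairs of images can miss the required Lipschitz constant by a factor of order $\sqrt m$, where $m$ is the number of measurements, and by no more.

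**Keywords:** Deep learning, inverse problems, stability, optimal recovery, null space property

**Mathematics Subject Classification:** 65J22, 94A08, 68T07, 62C20

## 1 Introduction

Trained neural networks now reconstruct images from incomplete, noisy measurements with remarkable accuracy. Some of them also respond to tiny perturbations with severe artefacts [1]. It matters greatly whether this is a defect of particular networks or the cost of their accuracy. In the first case one should look for better training procedures. In the second, none exists.

### 1.1 Accuracy, stability and the kernel

Gottschling, Antun, Adcock and Hansen [12] identified one obstruction. If a method recovers $x$ and $x'$, and $A(x-x')$ is much smaller than $x-x'$, then the method has a large Lipschitz constant. They call this a lack of *kernel awareness*. The obstruction is absent on a class of images $\mathcal M_1$ when

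$$\|x-x'\|\le\gamma\|A(x-x')\|,\qquad x,x'\in\mathcal M_1. \tag{1.1}$$

Without noise, (1.1) is also sufficient: Kirszbraun's theorem then gives an exact $\gamma$-Lipschitz decoder.

With noise, accuracy depends on statistics as well. A trained network can gather faint evidence from many measurements and use it to infer a detail that lies in the kernel. Condition (1.1) does not say whether this can be done stably.

### 1.2 Contributions

We consider the problem

$$\text{given } y=Ax+\sigma G+e \text{ with } x\in\mathcal M_1\subseteq\mathbb R^N, \text{ recover } x. \tag{1.2}$$

Here $A\in\mathbb R^{m\times N}$, $G$ is standard Gaussian, and $e$ is a perturbation that may depend on $x$ and $G$. We compare a stable method at noise level $\sigma$ with an arbitrary method at level $(1+\theta)\sigma$, where $\theta>0$ is any fixed allowance. Some allowance is unavoidable (Remark 3.4).

#### 1.2.1 The price of stability

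*I. How much accuracy does stability cost?*

**(i) The price is an averaged kernel size.** We define a quantity $\omega(L)$ that involves neither noise nor any reconstruction method. Theorem 3.2 shows that the price of having stability constant $L$ satisfies
$$\omega(L)\le \mathrm{Price}_\theta(L)\le\omega(L/\lambda_\theta),$$
where $\lambda_\theta\le7(1+1/\theta)$ and $\lambda_\theta\to1$ as $\theta\to\infty$. The upper bound holds image by image. Neither the class nor the loss needs to be convex.

**(ii) Instability is typical.** For squared error, $\omega(L)$ is the best noiseless stable error on the convex hull of $\mathcal M_1$. Unless an affine map recovers $\mathcal M_1$, there are data distributions on which every near-optimal method is arbitrarily unstable. This is so even when (1.1) holds (Theorem 4.1).

#### 1.2.2 The right notion of kernel awareness

*II. When can every method be replaced by a Lipschitz one of comparable accuracy?*

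**(iii) Kernel awareness in the mean is necessary and sufficient.** This is a version of (1.1) for averages of images (Theorem 5.2). Condition (1.1) alone loses a factor of order $\sqrt m$ in the worst case (Theorem 5.3).

**(iv) For sparse images, the condition is the robust null space property.** The condition behind $\ell^1$-minimization thus also decides whether all learned methods can be stabilized (Theorem 6.1).

### 1.3 Related work

Kernel sizes defined through pairs of images determine the best accuracy up to a factor of two [13], and they enter necessary and sufficient conditions for hallucinations [15]. These works do not determine the cost of a stability constraint. Null space properties characterize the existence of instance-optimal decoders under bounded noise [3, 5], and [6] obtains Lipschitz decoders from Kirszbraun's theorem. Such guarantees treat all noise as adversarial, so they do not retain a method's ability to remove random noise.

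For random noise, Donoho [8] related optimal recovery to minimax estimation of linear functionals over convex classes. Random and adversarial noise are treated together in [2] for structured convex classes, and in [17] for linear estimators of signals in a subspace. Randomized smoothing [7] applies to any method, but the stability it certifies depends on the noise level. We know of no published characterization for general classes and losses.

Several of our tools are borrowed. The penalized risk (2.2) is that of [21]. Our main lemma combines the I-MMSE identity [14], a choice of intermediate noise level as in [9], and the noise extrapolation behind Noisier2Noise [19]. Our lower bounds use weak features in the spirit of [22], mixtures with matched moments [18] and soft covering [23].

### 1.4 Summary and outlook

The results support the thesis of [12] that the kernel is the source of instability, with one amendment: it has to be tested against averages of images. They have three limitations. The noise is Gaussian. The stable maps are shown to exist, but we give no efficient way to compute them. Finally, the price is a worst case, and a particular data distribution may pay less.

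### 1.5 Outline

In §2 we define the price of stability, and in §3 we state the main theorem. We treat squared error in §4, Lipschitz maps in §5 and sparsity in §6. Proofs are collected in §7.

## 2 Accuracy and stability under noise

Unmarked norms are Euclidean, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. We assume throughout that $A(\mathcal M_1)$ has at least two points.

Let $\mathcal V$ be a compact metric space of outputs. A *loss* is a function $\ell:\mathcal V\times\mathcal M_1\to[0,\infty)$ that is continuous in its first argument. It may be a norm, a perceptual distance or the cost of a wrong diagnosis.

A *reconstruction map* is a Borel map $\Psi$ from $\mathbb R^m$ to the space $\mathcal P(\mathcal V)$ of probability measures on $\mathcal V$. We write $\ell(\Psi(y),x)$ for the loss averaged over the output.

By *squared error* on a compact class we mean $\ell(v,x)=\|v-x\|^2$ with $\mathcal V=\operatorname{conv}\mathcal M_1$. In this case randomization is unnecessary, since an output can be replaced by its mean. Likewise, a map into $\mathbb R^N$ can be projected onto $\mathcal V$ without increasing its error or its Lipschitz constant.

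For $L>0$, the *risk* and the *$L$-stable risk* of $\Psi$ at $x$ are

$$R_\sigma(\Psi,x)=\mathbb E\,\ell(\Psi(Ax+\sigma G),x), \tag{2.1}$$

$$R^L_\sigma(\Psi,x)=\mathbb E\sup_{e\in\mathbb R^m}\big[\ell(\Psi(Ax+\sigma G+e),x)-L^2\|e\|^2\big]. \tag{2.2}$$

Under any perturbation with $\mathbb E\|e\|^2\le\varepsilon^2$, the expected loss is at most $R_\sigma^L(\Psi,x)+L^2\varepsilon^2$. For squared error, an $L_0$-Lipschitz map satisfies

$$R^L_\sigma(\Psi,x)\le(1+\delta)R_\sigma(\Psi,x)\qquad\text{when } L^2=(1+1/\delta)L_0^2,\quad\delta>0. \tag{2.3}$$

A useful stability bound should not deteriorate with the size of the scan. We therefore consider volumes $x=(x_1,\dots,x_n)\in\mathcal M_1^n$. Each of the $n$ slices is measured by $A$ with independent noise, and the losses of the slices are added. Reconstruction maps see all the slices, and perturbations act on all of them. The case $n=1$ is (1.2).

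**Definition 2.1 (Price of stability).** Fix $K\ge1$. We define $\mathrm{Price}_\theta(L)$ as the infimum of the numbers $c$ with the following property. For every $n$, every $\sigma>0$ and every reconstruction map $f$, there is a reconstruction map $\Psi$ such that
$$R_\sigma^L(\Psi,x)\le K\,R_{(1+\theta)\sigma}(f,x)+nc\qquad\text{for all }x\in\mathcal M_1^n.$$

The case $K=1$ measures the excess error per slice. A larger $K$ tolerates a constant factor.

## 3 The price of stability is an averaged kernel size

For a finitely supported probability measure $\mu$ on $\mathcal M_1$, let
$$z(\mu)=\int x\,d\mu(x),\qquad B(\mu)=\min_{v\in\mathcal V}\int\ell(v,x)\,d\mu(x).$$
These are the mean image of the population $\mu$ and the least loss achievable by someone who knows only $\mu$.

**Definition 3.1 (Averaged kernel size).** Let

$$\omega(L)=\sup\Big\{B(\bar\mu)-K\sum_jp_jB(\mu_j)-L^2\sum_jp_j\big\|A\big(z(\mu_j)-z(\bar\mu)\big)\big\|^2\Big\}. \tag{3.1}$$

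The supremum is over all finite mixtures $\bar\mu=\sum_jp_j\mu_j$ of finitely supported probability measures on $\mathcal M_1$.

Thus $\omega(L)$ is large when it is valuable to know which population an image came from, although the mean images of the populations differ by vectors near the kernel.

**Theorem 3.2 (The price of stability).** *Let $K\ge1$ and $L,\theta>0$, and set*
$$\lambda_\theta=(1+1/\theta)\min\{7,\ 1+3/\sqrt\theta\}.$$

*(i) (Every method can be stabilized.) For every $n$, $\sigma$ and $f$ there is a reconstruction map $\Psi$ with*
$$R^L_\sigma(\Psi,x)\le K\,R_{(1+\theta)\sigma}(f,x)+n\,\omega(L/\lambda_\theta)\qquad\text{for all }x\in\mathcal M_1^n.$$

*(ii) (The price must be paid.) For every $c<\omega(L)$ there are $n$, $\sigma$, a reconstruction map $f$ and a finitely valued random volume $X\in\mathcal M_1^n$ such that every reconstruction map $\Psi$ satisfies*
$$\mathbb E R^L_\sigma(\Psi,X)\ge K\,\mathbb E R_{(1+\theta)\sigma}(f,X)+nc.$$

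*Consequently,*
$$\omega(L)\le\mathrm{Price}_\theta(L)\le\omega(L/\lambda_\theta). \tag{3.2}$$

If $\ell$ is bounded, then $\omega$ is a finite, convex, nonincreasing function of $L^2$. Hence (3.2) yields two exact formulas:

$$\lim_{\theta\to\infty}\mathrm{Price}_\theta(L)=\omega(L),\qquad \lim_{L\to\infty}\mathrm{Price}_\theta(L)=\lim_{L\to\infty}\omega(L)\quad\text{for every }\theta>0. \tag{3.3}$$

**Remark 3.3 (False positives and negatives).** Label each image as healthy or diseased, and let $\ell$ be the indicator of a wrong diagnosis. Suppose that an average of healthy images and an average of diseased images differ by a kernel vector. Then $\omega(L)=1/2$ for all $K$ and $L$. On suitable data, an unrestricted method is almost always right, while the stable risk of every method is almost that of a coin toss. This can happen even if every healthy image has measurements far from those of every diseased image.

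**Remark 3.4 (The allowance is needed).** In (3.2), $\lambda_\theta$ cannot be replaced by a number below $1+1/\theta$. To see this, take $m=N=1$, $A=1$, $\mathcal M_1=\{-1,1\}$ and squared error, so that $\omega(1)=0$. The map $f=\operatorname{sign}$ has risk at most $4\exp(-1/(2(1+\theta)^2\sigma^2))$ at level $(1+\theta)\sigma$.

Let $L<1+1/\theta$ and choose $h$ with $\theta/(1+\theta)<h<\min\{1,1/L\}$. Every $\Psi$ has $\ell(\Psi(0),x)\ge1$ for one of the two images $x$. For this image, as $\sigma\to0$,
$$R^L_\sigma(\Psi,x)\ge(1-L^2h^2)\,\mathbb P(|x+\sigma G|\le h)=\exp\Big(-\frac{(1-h)^2+o(1)}{2\sigma^2}\Big).$$
Since $1-h<1/(1+\theta)$, we get $\mathrm{Price}_\theta(L)>0$ for every $K$.

## 4 The convex hull: why instability is typical

For a set $\mathcal C\subset\mathbb R^N$, the optimality constant of [12, Definition 5.1] is
$$c_{\rm opt}(A,\mathcal C)=\inf_{\varphi:A(\mathcal C)\to\mathcal C}\ \sup_{z\in\mathcal C}\|\varphi(Az)-z\|.$$

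**Theorem 4.1 (The price under squared error).** *Let $\mathcal M_1$ be compact, let $\mathcal C=\operatorname{conv}\mathcal M_1$, and consider squared error with $K=1$.*

*(i) We have*
$$\omega(L)=\inf_{\Phi:\mathbb R^m\to\mathcal C}\ \sup_{z\in\mathcal C,\ e\in\mathbb R^m}\big[\|\Phi(Az+e)-z\|^2-L^2\|e\|^2\big].$$

*(ii) For every $\theta>0$,*
$$\lim_{L\to\infty}\mathrm{Price}_\theta(L)=c_{\rm opt}(A,\mathcal C)^2.$$
*This number vanishes if and only if an affine map recovers every $x\in\mathcal M_1$ from $Ax$.*

*(iii) Let $c<c_{\rm opt}(A,\mathcal C)^2$ and $L_0>0$. There are $n$, $\sigma$ and a distribution on $\mathcal M_1^n$ for which the mean squared error of every $L_0$-Lipschitz map exceeds the minimum mean squared error by at least $nc$.*

The limit in (ii) is positive as soon as $\mathcal M_1$ contains $m+2$ affinely independent images. Least-squares training aims at the minimum mean squared error. By (iii), its success forces instability on some distributions, whatever the architecture.

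For example, let $\mathcal M_1=\{(t,t^2):|t|\le1\}$ and let $A$ select the first coordinate. Then (1.1) holds with $\gamma=\sqrt5$, and $c_{\rm opt}(A,\mathcal M_1)=0$. Nevertheless the price is at least $1/4$ for every $L$.

## 5 Kernel awareness in the mean

We now tolerate a constant factor in the error and ask for a global Lipschitz bound. In §§5–6 the loss is $\|v-x\|^2$, maps are deterministic with unrestricted values, and $\mathcal M_1$ may be unbounded.

**Definition 5.1.** The pair $(A,\mathcal M_1)$ is *kernel aware in the mean* with constants $\gamma>0$ and $\kappa\ge0$ if all finitely valued random images $X,X'\in\mathcal M_1$ satisfy
$$\|\mathbb EX-\mathbb EX'\|^2\le\gamma^2\|A(\mathbb EX-\mathbb EX')\|^2+\kappa^2(\operatorname{Var}X+\operatorname{Var}X'). \tag{5.1}$$

For constant $X$ and $X'$, this is (1.1).

**Theorem 5.2 (When Lipschitz maps suffice).**

*(i) Suppose that (5.1) holds. For all $n$, $\sigma$, $\theta$ and $f$ there is a globally $\lambda_\theta\gamma$-Lipschitz map $\Psi$ with*
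$$R_\sigma(\Psi,x)\le2(1+\kappa^2)\,R_{(1+\theta)\sigma}(f,x)\qquad\text{for all }x\in\mathcal M_1^n.$$

*(ii) Conversely, fix $\theta,L>0$ and $K\ge1$. Suppose that for all $n$, $\sigma$ and $f$ there is an $L$-Lipschitz map $\Psi$ with $R_\sigma(\Psi,\cdot)\le KR_{(1+\theta)\sigma}(f,\cdot)$ on $\mathcal M_1^n$. Then (5.1) holds with $\gamma=\sqrt2L$ and $\kappa=2\sqrt K$.*

The Lipschitz constant in (i) is independent of $f$, of the noise level and of the number of slices. Large errors under random noise also become rare. By Gaussian concentration, the error of $\Psi$ exceeds $R_\sigma(\Psi,x)^{1/2}+\lambda_\theta\gamma\sigma u$ with probability at most $e^{-u^2/2}$.

The next theorem measures the gap between (1.1) and (5.1) for a single image.

**Theorem 5.3 (Pairs of images miss a factor $\sqrt m$).** *Let $n=1$.*

*(i) If (1.1) holds, then for all $\sigma$ and $f$ there is a $5\gamma\sqrt m$-Lipschitz map $\Psi$ with $R_\sigma(\Psi,\cdot)\le3R_{2\sigma}(f,\cdot)$ on $\mathcal M_1$.*

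*(ii) For every $K\ge1$ there are $\gamma$ and $T$ such that, for all large $m$, there exist a coordinate projection $A:\mathbb R^{m+1}\to\mathbb R^m$, a finite class $\mathcal M_1$ satisfying (1.1), and a map $f$ with the following property. Every $\Psi$ with $R_1(\Psi,\cdot)\le KR_2(f,\cdot)$ on $\mathcal M_1$ has Lipschitz constant at least $\sqrt{K(m-1)}/T$.*

The proof of (ii) shows more. One fixed perturbation of norm $T$ creates a false positive with probability at least $3/4$, although the noise itself has norm about $\sqrt m$.

## 6 Deep learning or sparse regularization?

Recall that $A$ has the *robust null space property* (rNSP) of order $s$, with constants $0<\rho<1$ and $\tau>0$, if
$$\|v_\Omega\|\le\frac\rho{\sqrt s}\|v_{\Omega^c}\|_1+\tau\|Av\|\qquad\text{for all }v\in\mathbb R^N\text{ and }|\Omega|\le s.$$

**Theorem 6.1 (The rNSP decides stabilization).** *Let $\mathcal M_1$ be the set of $s$-sparse vectors.*

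*(i) The rNSP of order $s$ implies (5.1) with*
$$\gamma=\frac{\sqrt2(3+\rho)\tau}{1-\rho},\qquad\kappa=\frac{2(1+\rho)^2}{1-\rho}.$$

*(ii) Condition (5.1) implies the rNSP of every order $s'\ge1$ with $9\kappa^2s'\le s$, with constants $1/2$ and $3\gamma/2$.*

A network that has learned the distribution of the images may remove far more noise than $\ell^1$-minimization does. Under the rNSP, Theorems 5.2 and 6.1 show that a Lipschitz map retains this gain up to a constant factor and the noise allowance. Conversely, if all methods can be stabilized on $s$-sparse images, then sparse regularization already succeeds at a proportional sparsity level.

## 7 Proofs of the main results

### 7.1 Preliminary results

Besides basic properties of relative entropy $\mathrm{KL}$ and mutual information $I$, we use the following results.

- **Minimax theorem [10].** Let $J(a,b)$ be convex and continuous in $a$ on a compact convex set, and concave in $b$ on a convex set. Then $\min_a\sup_bJ=\sup_b\min_aJ$.
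- **I-MMSE identity [14].** Let $V$ be square integrable and $Z_r=V+r^{-1/2}G'$, with $G'$ an independent standard Gaussian vector. Then $I(V;Z_r)=\frac12\int_0^r\mathbb E\|V-\mathbb E[V|Z_q]\|^2\,dq$.
- **Kirszbraun's theorem [16].** An $L$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has an $L$-Lipschitz extension to the whole space.

We also use the bound
$$\mathrm{KL}\big(\nu\,\|\,N(0,vI)\big)\ge\frac1{2v}\Big\|\int w\,d\nu(w)\Big\|^2, \tag{7.1}$$
which follows by taking a linear test function in the variational formula for relative entropy.

### 7.2 Undoing a perturbation

The following lemma is the main step. Its idea is to reveal a noisy copy $S$ of the perturbation. This is enough to restore unperturbed Gaussian data, yet it barely changes the conditional mean of the clean measurements.

**Lemma 7.1.** *Let $U$ and $\widetilde Y$ be finitely valued random vectors in $\mathbb R^m$, and let $G$ be standard Gaussian and independent of $U$. The dependence of $\widetilde Y$ on $(U,G)$ is arbitrary. Put $\Delta=\widetilde Y-U-\sigma G$.*

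*Then there are $t,b>0$ with $\sigma^2+t+b\le(1+\theta)^2\sigma^2$ for which the following holds. Let $\xi\sim N(0,tI)$ and $\zeta\sim N(0,bI)$ be independent of each other and of all other variables. Then $Z=\widetilde Y+\xi$ and $S=\Delta+\zeta$ satisfy*
$$\mathbb E\big\|\mathbb E[U|Z,S]-\mathbb E[U|Z]\big\|^2\le\lambda_\theta^2\,\mathbb E\|\Delta\|^2.$$

*Proof.* Write $\varepsilon^2=\mathbb E\|\Delta\|^2$. Fix $t_0,b>0$ with $2t_0+b=\theta(2+\theta)\sigma^2$. We shall choose $t\in[t_0,2t_0]$. For each $t>0$, define $Z$ as in the statement and set
$$D_tV=\mathbb E[V|Z,S]-\mathbb E[V|Z].$$
This is an orthogonal projection in $L^2$. It satisfies $D_tZ=0$ and $\|D_tV\|_{L^2}\le\|\mathbb E[V|Z,S]\|_{L^2}$.

*Step 1: choice of $t$.* The variables $S$ and $Z$ are independent given $\Delta$. Hence
$$I(S;Z)\le I(S;\Delta)\le\mathbb E\,\mathrm{KL}\big(N(\Delta,bI)\,\|\,N(0,bI)\big)=\frac{\varepsilon^2}{2b}.$$
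They are also independent given $\widetilde Y$, so $I(S;Z)=I(\widetilde Y;Z)-I(\widetilde Y;Z|S)$.

Take $t=t_0$ and apply the I-MMSE identity to both terms, conditionally on $S$ for the second. By Pythagoras' theorem, the two mean squared errors at level $q$ differ by $\|D_{1/q}\widetilde Y\|_{L^2}^2$. Therefore
$$\int_0^{1/t_0}\|D_{1/q}\widetilde Y\|_{L^2}^2\,dq\le\frac{\varepsilon^2}b.$$
Restricting to $q\in[1/(2t_0),1/t_0]$, we find $t\in[t_0,2t_0]$ with
$$\|D_t\widetilde Y\|_{L^2}\le\sqrt{2t_0/b}\;\varepsilon. \tag{7.2}$$
We fix this $t$ and put $a=\sigma^2/t$.

*Step 2: a nearly independent part of the noise.* Let $W=\sigma G-a(\xi+\Delta)$. Conditioning on $(U,G,\Delta)$ and then discarding $\Delta$ gives
$$\mathrm{KL}\big(\mathrm{Law}(U,G,\xi+\Delta,\zeta+\Delta)\,\|\,\mathrm{Law}(U,G,\xi,\zeta)\big)\le\frac{\varepsilon^2}2\Big(\frac1t+\frac1b\Big).$$
Apply the map $(u,g,p,q)\mapsto(u+\sigma g+p,\ q,\ \sigma g-ap)$ to both laws. The first becomes the law of $(Z,S,W)$. The second becomes the law of
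$$(U+\sigma G+\xi,\ \zeta,\ \sigma G-a\xi).$$

The jointly Gaussian vectors $\sigma G+\xi$ and $\sigma G-a\xi$ have cross-covariance $(\sigma^2-at)I=0$, and the pair is independent of $(U,\zeta)$. So the last component of this triple is independent of the other two and has law $N(0,\sigma^2(1+a)I)$. By data processing and the chain rule,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W|Z,S)\,\|\,N(0,\sigma^2(1+a)I)\big)\le\frac{\varepsilon^2}2\Big(\frac1t+\frac1b\Big).$$
Now (7.1) gives
$$\|\mathbb E[W|Z,S]\|_{L^2}^2\le(1+a)(a+\sigma^2/b)\,\varepsilon^2. \tag{7.3}$$

*Step 3: conclusion.* The definitions give the identity
$$U=(1+a)\widetilde Y-aZ-(1+a)\Delta-W.$$
Apply $D_t$ and use (7.2) and (7.3). With $a_0=\sigma^2/t_0\ge a$, we obtain $\|D_tU\|_{L^2}\le\lambda\varepsilon$, where
$$\lambda=(1+a_0)\big(1+\sqrt{2t_0/b}\big)+\sqrt{(1+a_0)(a_0+\sigma^2/b)}.$$

The choice $t_0=\theta\sigma^2$, $b=\theta^2\sigma^2$ gives $\lambda=(1+1/\theta)\big(1+(1+\sqrt2)/\sqrt\theta\big)$. The choice $b=2t_0$ gives $a_0\le2/\theta$, and so $\lambda\le(2+\sqrt{3/2})(1+a_0)\le7(1+1/\theta)$. The better of the two choices gives $\lambda\le\lambda_\theta$. ∎

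### 7.3 Proof of Theorem 3.2

*Proof of (i).* In the $n$-slice problem, each of the three terms in (3.1) is the sum of the corresponding terms for the slice marginals. Its averaged kernel size is therefore at most $n\omega$, and it suffices to treat $n=1$. Put $\gamma=L/\lambda_\theta$ and $\sigma'=(1+\theta)\sigma$. We may assume that $\omega(\gamma)<\infty$.

Call the law $\alpha$ of a triple $(X,G,\widetilde Y)$ an *attack* if $X\in\mathcal M_1$ and $\widetilde Y\in\mathbb R^m$ are finitely valued, and $G$ is standard Gaussian and independent of $X$. Attacks form a convex set. For any map $\Psi:\mathbb R^m\to\mathcal P(\mathcal V)$, not necessarily measurable, let
$$J(\Psi,\alpha)=\mathbb E\big[\ell(\Psi(\widetilde Y),X)-L^2\|\widetilde Y-AX-\sigma G\|^2-KR_{\sigma'}(f,X)\big].$$

*Step 1: a response to each attack.* Fix $\alpha$ and apply Lemma 7.1 with $U=AX$. Let $\mu_Z$ and $\mu_{Z,S}$ be the conditional laws of $X$ given $Z$ and given $(Z,S)$. Given $Z$, the measure $\mu_Z$ is the average of the measures $\mu_{Z,S}$.

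All these measures lie in one finite-dimensional simplex, on which $B$ and $z$ are uniformly continuous. So the bound defining $\omega(\gamma)$ extends from finite mixtures to this mixture. Taking expectations and using the lemma,
$$\mathbb EB(\mu_Z)\le K\,\mathbb EB(\mu_{Z,S})+L^2\,\mathbb E\|\Delta\|^2+\omega(\gamma). \tag{7.4}$$

Since $Z$ is $\widetilde Y$ plus independent noise, the Bayes rule $\Psi$ based on $\widetilde Y$ satisfies
$$\mathbb E\,\ell(\Psi(\widetilde Y),X)\le\mathbb EB(\mu_Z).$$
On the other hand,
$$Z-S=AX+\sigma G+\xi-\zeta$$
is $AX$ plus independent Gaussian noise of variance at most $\sigma'^2$. Adding further noise to reach variance $\sigma'^2$ and then applying $f$ is a rule based on $(Z,S)$. Hence
$$\mathbb EB(\mu_{Z,S})\le\mathbb ER_{\sigma'}(f,X).$$
Together with (7.4), these bounds give $\min_\Psi J(\Psi,\alpha)\le\omega(\gamma)$.

*Step 2: one response to all attacks.* The set $\mathcal P(\mathcal V)^{\mathbb R^m}$ of all maps $\Psi$ is convex, and compact in the product of the weak topologies. The function $J$ is affine in each argument. It is continuous in $\Psi$ because $X$ and $\widetilde Y$ are finitely valued. The minimax theorem gives a single $\Psi$ with $J(\Psi,\alpha)\le\omega(\gamma)$ for all $\alpha$. Define
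$$H(x,y)=\sup_{w\in\mathbb R^m}\big[\ell(\Psi(w),x)-L^2\|w-y\|^2\big]. \tag{7.5}$$

Fix $x$. Choose $w_1,w_2,\dots$ so that the points $(w_i,\ell(\Psi(w_i),x))$ are dense in the graph of $w\mapsto\ell(\Psi(w),x)$. The supremum in (7.5) is then a supremum over the $w_i$.

Consider the attack in which $X=x$ and $\widetilde Y$ is the best of $w_1,\dots,w_k$ for $y=Ax+\sigma G$. Letting $k\to\infty$, monotone convergence gives
$$\mathbb EH(x,Ax+\sigma G)\le KR_{\sigma'}(f,x)+\omega(\gamma).$$
This is the required bound.

Finally, we make $\Psi$ Borel. The pairs $(w,\nu)$ satisfying $\ell(\nu,x)\le H(x,y)+L^2\|w-y\|^2$ for all $x,y$ form a closed subset of $\mathbb R^m\times\mathcal P(\mathcal V)$. Its section at each $w$ is compact and contains $\Psi(w)$. By the Kuratowski–Ryll-Nardzewski theorem it has a Borel selection, and this selection obeys the same bound. ∎

*Proof of (ii).* Choose a mixture $\bar\mu=\sum_jp_j\mu_j$ for which the expression in (3.1) exceeds $c$. Put $u_j=Az(\mu_j)$ and $\bar u=\sum_jp_ju_j$.

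We may assume that the $u_j$ are distinct. Indeed, $A(\mathcal M_1)$ has two points, so each $u_j$ can be moved along a segment by mixing a small point mass into $\mu_j$. The expression in (3.1) changes continuously under this operation.

Draw a label $j$ with probability $p_j$, and then draw $X_1,\dots,X_n$ independently from $\mu_j$. Set $\sigma=n^{1/3}$ and let $n\to\infty$. Only finitely many slice values occur, so the loss per slice is bounded.

*An accurate method.* Let $f$ average the $n$ measurement vectors, find the nearest $u_k$, and output a minimizer for $B(\mu_k)$ in every slice. At noise level $(1+\theta)\sigma$ and given $j$, the average has mean $u_j$ and variance $O(n^{-1/3})$. So $k=j$ with probability tending to one, and
$$\mathbb ER_{(1+\theta)\sigma}(f,X)\le n\Big(\sum_jp_jB(\mu_j)+o(1)\Big). \tag{7.6}$$

*A perturbation that defeats every method.* Add $\bar u-u_j$ to the measurements of each slice. The data become
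$$\widetilde Y_i=\bar u+V_i+\sigma G_i,\qquad V_i=AX_i-u_j.$$
Given $j$, the $V_i$ are independent, bounded and centred. If $V'$ is an independent copy of $V_1$, then
$$\mathrm{KL}\big(\mathrm{Law}(V_1+\sigma G_1)\,\|\,N(0,\sigma^2I)\big)\le\mathbb E\,e^{\langle V_1,V'\rangle/\sigma^2}-1=O(\sigma^{-4}).$$
The middle expression is the $\chi^2$-divergence, and the last estimate holds because $\mathbb E\langle V_1,V'\rangle=0$.

It follows that, given $j$, the law of $(X_i,\widetilde Y_1,\dots,\widetilde Y_n)$ has relative entropy $O(\sigma^{-2}+n\sigma^{-4})=o(1)$ with respect to $\mu_j\otimes N(\bar u,\sigma^2I)^{\otimes n}$. Apply Pinsker's inequality and average over $j$. The unconditional law is then within $o(1)$ in total variation of $\bar\mu\otimes N(\bar u,\sigma^2I)^{\otimes n}$.

Under this product law, every rule has expected loss at least $B(\bar\mu)$ on slice $i$. Hence, uniformly in $\Psi$,
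$$\mathbb ER_\sigma^L(\Psi,X)\ge n\Big(B(\bar\mu)-L^2\sum_jp_j\|u_j-\bar u\|^2-o(1)\Big).$$
Comparing with (7.6) proves (ii) for large $n$. The bounds (3.2) follow from (i) and (ii). ∎

### 7.4 Proof of Theorem 4.1

For squared error, $B(\mu)$ is the variance of $\mu$. Let $\nu=\sum_jp_j\delta_{z(\mu_j)}$. By the law of total variance, the expression in (3.1) equals
$$\operatorname{Var}_\nu(z)-L^2\operatorname{Var}_\nu(Az)-(K-1)\sum_jp_jB(\mu_j). \tag{7.7}$$
Every finitely supported probability measure $\nu$ on $\mathcal C$ arises in this way. For $K=1$, weak continuity and compactness give
$$\omega(L)=\max_{\nu\in\mathcal P(\mathcal C)}\big[\operatorname{Var}_\nu(z)-L^2\operatorname{Var}_\nu(Az)\big]. \tag{7.8}$$

(i) For each $y\in\mathbb R^m$, the minimax theorem gives
$$\min_{v\in\mathcal C}\max_{z\in\mathcal C}\big[\|v-z\|^2-L^2\|Az-y\|^2\big]=\max_{\nu\in\mathcal P(\mathcal C)}\Big[\operatorname{Var}_\nu(z)-L^2\int\|Az-y\|^2d\nu\Big].$$
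Take the supremum over $y$. The left side becomes the infimum in (i), since $\Phi(y)$ can be chosen separately for each $y$. The right side becomes (7.8).

(ii) Let $\nu_L$ attain (7.8). Since $\omega\ge0$, we have $\operatorname{Var}_{\nu_L}(Az)\le\operatorname{diam}(\mathcal C)^2/L^2$. So every weak limit point as $L\to\infty$ is supported on one fibre $\mathcal F=\{z\in\mathcal C:Az=y\}$. Conversely, measures on a fibre incur no penalty in (7.8). Hence $\omega(L)$ decreases to
$$\sup_{\mathcal F}\max_{\nu\in\mathcal P(\mathcal F)}\operatorname{Var}_\nu(z)=\sup_{\mathcal F}\min_{v\in\mathcal F}\max_{z\in\mathcal F}\|v-z\|^2=c_{\rm opt}(A,\mathcal C)^2,$$
where we used the minimax theorem on the convex set $\mathcal F$. Now apply (3.3).

The limit vanishes exactly when $A$ is injective on $\mathcal C$. Since $\mathcal C$ has nonempty relative interior, this means that $A$ is injective on the affine hull of $\mathcal M_1$. That is equivalent to the existence of an exact affine decoder.

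(iii) Choose $\delta>0$ with $c'=c+\delta\operatorname{diam}(\mathcal C)^2<c_{\rm opt}(A,\mathcal C)^2$, and let $L^2=(1+1/\delta)L_0^2$. Then $c'<\omega(L)$. Take $n,\sigma,f,X$ from Theorem 3.2(ii), applied with $c'$ and $\theta=1$.

An $L_0$-Lipschitz map $\Psi$ may be assumed to take values in $\mathcal C^n$. Then (2.3) gives
$$\mathbb ER_\sigma(\Psi,X)\ge\mathbb ER^L_\sigma(\Psi,X)-\delta n\operatorname{diam}(\mathcal C)^2\ge\mathbb ER_{2\sigma}(f,X)+nc.$$
The minimum mean squared error at level $\sigma$ is at most $\mathbb ER_{2\sigma}(f,X)$, because noise can be added to the data. ∎

### 7.5 Proofs of Theorems 5.2 and 5.3

We use Kirszbraun's theorem in the following form.

**Lemma 7.2.** *Let $(x_i,y_i)_{i\in\mathcal I}$ be any family of pairs of vectors, and let $c_i\in[0,\infty]$. Suppose that*
$$\|x_i-x_k\|^2\le L^2\|y_i-y_k\|^2+c_i+c_k\qquad\text{for all }i,k.$$
*Then there is an $L$-Lipschitz map $\Psi$ with $\|\Psi(y_i)-x_i\|^2\le c_i$ for all $i$.*

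*Proof.* Discard the indices with $c_i=\infty$. Let $(\mathbf e_i)$ be the standard basis of $\ell^2(\mathcal I)$. By hypothesis, the assignment $(y_i,\sqrt{c_i}\,\mathbf e_i/L)\mapsto x_i$ is well defined and $L$-Lipschitz. Extend it by Kirszbraun's theorem, and let $\Psi(y)$ be the value of the extension at $(y,0)$. ∎

*Proof of Theorem 5.2.* (i) Suppose first that $\mathcal M_1$ is finite. Apply (5.1) to $\mu_j$ and $\mu_k$, multiply by $p_jp_k/2$ and sum. This shows that (7.7) is at most zero when $L=\gamma$ and $K=1+\kappa^2$.

Now let $L=\lambda_\theta\gamma$. Theorem 3.2(i) gives a deterministic map $\Psi_0$ with
$$R^L_\sigma(\Psi_0,x)\le(1+\kappa^2)R_{(1+\theta)\sigma}(f,x),\qquad x\in\mathcal M_1^n.$$
Define $H\ge0$ from $\Psi_0$ as in (7.5). For any two pairs $(x,y)$ and $(x',y')$, let $w=(y+y')/2$. Then
$$\|x-x'\|^2\le2\|\Psi_0(w)-x\|^2+2\|\Psi_0(w)-x'\|^2\le L^2\|y-y'\|^2+2H(x,y)+2H(x',y').$$
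Lemma 7.2 gives an $L$-Lipschitz $\Psi$ with $\|\Psi(y)-x\|^2\le2H(x,y)$ for all $x$ and $y$. Taking expectations at $y=Ax+\sigma G$ proves the claim.

For a general class, we may assume that $f$ has finite risk at some volume $x^0$. The $L$-Lipschitz maps that satisfy the required bound at $x^0$ have uniformly bounded values at $0$. By the Arzelà–Ascoli theorem and Fatou's lemma, they form a compact set under locally uniform convergence. The bound at each other $x$ defines a closed subset. The finite case shows that these subsets have the finite intersection property, so they have a common element.

(ii) Let $\mathcal F\subseteq\mathcal M_1$ be a finite set containing the values of $X$ and $X'$, and two images with different measurements. Consider the class $\mathcal F$ with the factor $2K$ in Definition 2.1. The hypothesis and (2.3) with $\delta=1$ give $\mathrm{Price}_\theta(\sqrt2L)\le0$. By (3.2), $\omega(\sqrt2L)\le0$.

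Evaluate (7.7) at the equal mixture of the laws of $X$ and $X'$. With $v=\mathbb EX-\mathbb EX'$, we obtain
$$\tfrac14\|v\|^2\le\tfrac12L^2\|Av\|^2+\tfrac12(2K-1)(\operatorname{Var}X+\operatorname{Var}X').$$
This implies (5.1) with the stated constants. ∎

*Proof of Theorem 5.3.* (i) Put $\sigma_1^2=\sigma^2/(1-\frac1{2m})\le2\sigma^2$ and $\sigma_2^2=4\sigma^2-\sigma_1^2\ge\sigma^2$. Define
$$E(x,y)=\mathbb E\|f(y+\sigma_2G)-x\|^2,\qquad c(x,y)=2\exp\Big(\frac{\|y-Ax\|^2}{4m\sigma^2}\Big)E(x,y).$$
The exponential weight turns the density of $N(Ax,\sigma^2I)$ into a multiple of the density of $N(Ax,\sigma_1^2I)$. Hence
$$\mathbb E\,c(x,Ax+\sigma G)=2\big(1-\tfrac1{2m}\big)^{-m/2}R_{2\sigma}(f,x)\le3R_{2\sigma}(f,x).$$

It remains to check the hypothesis of Lemma 7.2 for two pairs $(x,y)$ and $(x',y')$. By symmetry, assume $r=\|y-Ax\|\ge\|y'-Ax'\|$.

If $\|y-y'\|\ge r/(2\sqrt m)$, then (1.1) gives
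$$\|x-x'\|\le\gamma(2r+\|y-y'\|)\le5\gamma\sqrt m\,\|y-y'\|.$$

Otherwise, a Gaussian change of measure and the Cauchy–Schwarz inequality give
$$\big(\mathbb E\|f(y'+\sigma_2G)-x\|\big)^2\le e^{\|y-y'\|^2/\sigma_2^2}E(x,y)\le\tfrac12c(x,y).$$
Also $(\mathbb E\|f(y'+\sigma_2G)-x'\|)^2\le\frac12c(x',y')$. The triangle inequality now gives $\|x-x'\|^2\le c(x,y)+c(x',y')$.

(ii) Let $d=m-1$. Draw two lists $\mathcal C_0,\mathcal C_1$, each consisting of $M=\lceil e^{d/50}\rceil$ independent uniform points of $\{\pm1/10\}^d$. By Hoeffding's inequality, with probability at least $1-M^2e^{-d/8}\to1$, any two points from different lists differ in at least $d/4$ coordinates. Their distance is then at least $\sqrt d/10$.

Let $P_i$ be the average of $N(u,I)$ over $u\in\mathcal C_i$. The density of $N(u,I)$ with respect to $N(0,I)$ has squared $L^2(N(0,I))$-norm $e^{\|u\|^2}=e^{d/100}$. So the density of $P_i$ has expected squared distance at most $e^{d/100}/M\to0$ from its mean, and this mean does not depend on $i$. For large $d$ we may therefore fix separated lists for which $P_0$ and $P_1$ are within $0.09$ in total variation.

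Let $D=2\sqrt{Kd}$ and $T^2=32\log(800K)$. Set
$$\mathcal M_1=\{(u,\ iT,\ iD):\ u\in\mathcal C_i,\ i=0,1\},$$
and let $A$ delete the last coordinate. The separation of the lists gives (1.1) with $\gamma^2=1+400K$.

Let $f$ estimate $i$ by comparing the last measurement with $T/2$, and output $(0,iT,iD)$ for the estimated $i$. For large $d$ we have $T\le D$, and so
$$KR_2(f,x)\le K\big(d/100+2D^2e^{-T^2/32}\big)=D^2/200.$$

Let $\psi$ be the last coordinate of a map $\Psi$ as in the statement. By Markov's inequality, on each image with label $i$ it lies within $D/4$ of $iD$ with probability at least $0.92$. Take $w\sim P_0$ and an independent $g\sim N(0,1)$, so that $(w,g)$ is the noisy measurement of a random image with label $0$. With probability at least $1-0.08-0.08-0.09=3/4$,
$$\psi(w,g)\le D/4\qquad\text{and}\qquad\psi(w,g+T)\ge3D/4.$$
Hence the Lipschitz constant of $\Psi$ is at least $D/(2T)=\sqrt{Kd}/T$. ∎

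### 7.6 Proof of Theorem 6.1

(i) Let $e_s(z)$ be the $\ell^1$-distance from $z$ to the $s$-sparse vectors. By [11, Theorem 4.25], the rNSP implies that all $z,z'$ satisfy
$$\|z-z'\|\le\frac C{\sqrt s}\big(\|z'\|_1-\|z\|_1+2e_s(z)\big)+D\|A(z-z')\|,$$
where $C=(1+\rho)^2/(1-\rho)$ and $D=(3+\rho)\tau/(1-\rho)$. Exchanging $z$ and $z'$ and averaging gives
$$\|z-z'\|\le\frac C{\sqrt s}\big(e_s(z)+e_s(z')\big)+D\|A(z-z')\|. \tag{7.9}$$

Let $X$ be a random $s$-sparse vector, and let $\widetilde X$ be an independent copy. Denote their supports by $\Omega$ and $\widetilde\Omega$. We have
$$\|X-\widetilde X\|^2\ge\|X_{\widetilde\Omega^c}\|^2+\|\widetilde X_{\Omega^c}\|^2,$$
so symmetry gives $\mathbb E\|X_{\widetilde\Omega^c}\|^2\le\operatorname{Var}X$. Therefore
$$e_s(\mathbb EX)\le\mathbb E\|(\mathbb EX)_{\widetilde\Omega^c}\|_1\le\mathbb E\|X_{\widetilde\Omega^c}\|_1\le\sqrt{s\operatorname{Var}X}.$$
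Insert this in (7.9) with $z=\mathbb EX$ and $z'=\mathbb EX'$, and square. This gives (5.1) with $\gamma=\sqrt2D$ and $\kappa=2C$.

(ii) We use Maurey's empirical method [20]. Given $v\ne0$, draw indices $i_1,\dots,i_s$ independently with probabilities $|v_i|/\|v\|_1$, and set
$$X=\frac{\|v\|_1}s\sum_{k=1}^s\operatorname{sign}(v_{i_k})\,\mathbf e_{i_k}.$$
Then $X$ is $s$-sparse, $\mathbb EX=v$ and $\operatorname{Var}X\le\|v\|_1^2/s$. Taking $X'=0$ in (5.1) yields
$$\|v\|\le\gamma\|Av\|+\frac\kappa{\sqrt s}\|v\|_1,$$
which is a form of the robust width property of [4]. If $|\Omega|\le s'$ and $9\kappa^2s'\le s$, it follows that
$$\|v_\Omega\|\le\gamma\|Av\|+\frac13\|v_\Omega\|+\frac1{3\sqrt{s'}}\|v_{\Omega^c}\|_1.$$
Rearranging gives the rNSP with the stated constants. ∎
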